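# A derivative-free projection method for cohypomonotone equations past the threshold ρL = 1

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koorapetse and Kaelo proved that a derivative-free projection method converges globally on convex constrained equations with a monotone, $L$-Lipschitz map. Monotonicity can be relaxed to $\rho$-cohypomonotonicity, but the known guarantees for methods that only evaluate the map require $\rho L<1$. We give a projection method for solvable equations in $\mathbb{R}^n$ that, given $L$, converges globally whenever $\rho L\le 1+c/\ln^2 n$, where $c>0$ is an absolute constant. From distance $D$ to the solution set, it finds a feasible point with residual at most $\varepsilon$ in $O(n\ln n+(LD/\varepsilon)^2\ln^3 n)$ evaluations, and it tolerates small evaluation errors. For error-tolerant methods the order $1/\ln^2 n$ is optimal. If $\rho L=1+C/\ln^2 n$ with $C$ a large absolute constant, and the values carry adversarial relative errors of size $n^{-1/20}$, then for large $n$ every randomized method needs more than $2^{n^{1/20}}$ evaluations in the worst case.

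**Keywords:** Global convergence, Cohypomonotone equations, Derivative-free, Projection method, Evaluation complexity.

**AMS Subject Classification:** 90C56, 65H10, 47H05, 68Q25.

**Contents:** 1. Introduction. 2. Motivation and the algorithm. 3. Global convergence. 4. R-linear convergence rate. 5. Lower bounds. 6. Conclusion.

## 1. Introduction

We study the problem

$$F(x)=0,\qquad x\in\Omega, \tag{1.1}$$

where $\Omega\subseteq\mathbb{R}^n$, $n\ge2$, is closed and convex, and $F:\mathbb{R}^n\to\mathbb{R}^n$ is $L$-Lipschitz and accessible only through its values. The solution set is denoted by $\Omega^*$ and the projection onto $\Omega$ by $P_\Omega$. For $\rho\ge0$, the map $F$ is *$\rho$-cohypomonotone* [2, 5] if

$$(F(x)-F(y))^T(x-y)\ge-\rho\|F(x)-F(y)\|^2,\qquad\forall x,y\in\mathbb{R}^n. \tag{1.2}$$

The case $\rho=0$ is monotonicity.

Most derivative-free methods for the monotone case descend from Solodov and Svaiter [21]. A line search gives a point $z_k$ with $F(z_k)^T(x_k-z_k)>0$, and one sets

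$$x_{k+1}=P_\Omega\left[x_k-\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}F(z_k)\right]. \tag{1.3}$$

Koorapetse and Kaelo [14, Theorem 3.5] use a hybrid conjugate gradient direction. They prove that $\liminf_k\|F(x_k)\|=0$ when $F$ is monotone and Lipschitz and $\Omega^*\neq\emptyset$. A general framework for such methods is given in [8], and a recent variant that needs no Lipschitz continuity in [10].

Another line of work, on unconstrained equations and on inclusions, weakens monotonicity. It assumes (1.2), or the weak Minty condition, which is (1.2) with $y$ fixed at a solution. The admissible range grew from $\rho L<1/8$ [7] to $\rho L<1/2$ [15, 18], and then to $\rho L<1$ in the work of Alacaoglu, Kim and Wright [1]. The last range is also reached by half-space projections [19]. It is the exact range of the fixed-step optimistic gradient method [23], and $\rho=1/L$ has been suggested as the limit for first-order methods (see the discussion in [1]). Proximal methods allow any $\rho$ [2, 5], but they assume that the resolvent can be computed. We know of no earlier polynomial bound on the number of evaluations for general Lipschitz maps satisfying (1.2) with $\rho L\ge1$.

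In this paper we extend the convergence theorem of [14], with a different method, from $\rho=0$ to

$$\rho L\le1+\frac{\kappa^2}{2},\qquad \kappa=\frac1{25(13+\log_2n)}. \tag{1.4}$$

The whole sequence converges, and the number of evaluations is nearly linear in $n$. The margin over $1$ in (1.4) is small, but we show that its order cannot be improved by any method of polynomial cost that tolerates relative errors $n^{-1/20}$. Unlike the method of [14], ours uses $L$ and stores an $n\times n$ matrix. We make no claim under the weak Minty condition alone.

Section 2 derives the method. Section 3 proves global convergence and the complexity bound, and Section 4 gives a linear rate under a local error bound. The lower bounds are in Section 5, and Section 6 concludes.

## 2. Motivation and the algorithm

Replacing $F$, $\rho$, $\varepsilon$ by $F/L$, $\rho L$, $\varepsilon/L$, we take $L=1$ in the algorithm and in all proofs.

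For $F(x)=-x$ and $\Omega=\mathbb{R}^n$, where $\rho=1$, every step (1.3) of the method in [14] moves away from the solution. A valid hyperplane can be obtained, as in [19, 22], from an approximate solution of $z+F(z)/a=x$ with $1/a>\rho$. If $\rho<1$, one may take $a>1$ and solve this equation by contraction. If $\rho\ge1$, then $a<1$ and the contraction is lost. We use instead the following variant of Minty's parametrization of a graph.

**Lemma 2.1.** *Let $0<a<1$, $\eta=1-a^2$ and $\rho_a=1+(1-a)^2/(2a)$. The relation*

$$\Phi(z+aF(z))=az+F(z) \tag{2.1}$$

*is a one-to-one correspondence between the $1$-Lipschitz, $\rho_a$-cohypomonotone maps $F:\mathbb{R}^n\to\mathbb{R}^n$ and the maps $\Phi:\mathbb{R}^n\to\mathbb{R}^n$ with*

$$a\|p-p'\|\le\|\Phi(p)-\Phi(p')\|\le\|p-p'\|,\qquad\forall p,p'. \tag{2.2}$$

*Every such $\Phi$ is onto.*

*Proof.* Given $F$, the map $z\mapsto z+aF(z)$ is bijective by the contraction principle, so (2.1) defines $\Phi$. Given $\Phi$, the map $p\mapsto z=(p-a\Phi(p))/\eta$ is bijective for the same reason, and (2.1) amounts to $F(z)=(\Phi(p)-ap)/\eta$. For any vectors $s,f$,

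$$\|s+af\|^2-\|as+f\|^2=\eta(\|s\|^2-\|f\|^2),$$

$$\|as+f\|^2-a^2\|s+af\|^2=2a\eta\,(s^Tf+\rho_a\|f\|^2).$$

Taking $s=z-z'$ and $f=F(z)-F(z')$ shows that the conditions on $F$ and $\Phi$ are equivalent. The range of $\Phi$ is closed by (2.2) and open by invariance of domain. □

The equation $z+F(z)/a=x$ now reads $\Phi(p)=ax$ with $p=z+aF(z)$. Values of $\Phi$ can be computed by contraction, so it remains to invert a map that is nearly an isometry. Kalton [13] proved that a map of the unit ball of $\mathbb{R}^n$ into $\mathbb{R}^n$ with distortion $1+\kappa$ is within $O(\kappa\ln n)$ of an affine isometry. This suggests learning a linear model of $\Phi$ by Broyden's update [3].

Through Section 4, $\kappa$ is given by (1.4) and $a=1-\kappa$. We write $\tilde F(z)$ for a computed value of $F(z)$.

**Algorithm 2.2.** *Broyden projection method*

1. Given $x\in\Omega$ and $\varepsilon>0$, put $\tau=\varepsilon/3$, $r=\kappa\tau/16$ and $K=\lceil4/\kappa\rceil$. Set $z=x$, $v=\tilde F(z)$ and $B=0\in\mathbb{R}^{n\times n}$.
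2. Set $g=a(x-z)-v$. If $\|g\|>4r$, go to Step 4.
3. If $\|v\|\le\tau$, return $x$. Otherwise replace $x$ by $P_\Omega[x-\kappa v/2]$ and go to Step 2.
4. Begin a *trial*. Set $u=g/\|g\|$, and choose a unit vector $d$ with $(I-uu^T)Bd=0$ and $u^TBd\ge0$.
5. Starting from $z_0=z$ and $v_0=v$, compute
$$z_{i+1}=z+av+rd-av_i,\qquad v_{i+1}=\tilde F(z_{i+1}),\qquad i=0,\dots,K-1.$$
Set $y=[a(z_K-z)+v_K-v]/r$.
6. If $u^Ty\ge1/2$ (*success*), replace $(z,v)$ by $(z_K,v_K)$. Otherwise (*failure*), replace $B$ by $B+(y-Bd)d^T$.
7. If the number of trials so far is a multiple of $8n$, reset $B=0$. Go to Step 2.

The vector $d$ exists because $(I-uu^T)B$ is singular.

## 3. Global convergence

The analysis rests on the following hypotheses.

**Assumption 3.1.**

**(i)** *$F$ is $L$-Lipschitz on $\mathbb{R}^n$.*

**(ii)** *$F$ satisfies (1.2) with $\rho$ as in (1.4).*

**(iii)** *$\Omega^*$ is nonempty.*

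In Lemmas 3.2–3.6, Assumption 3.1 holds with $L=1$. Since $\rho\le\rho_a$, Lemma 2.1 provides a map $\Phi$. We write $p(z)=z+aF(z)$. All evaluations are assumed to satisfy

$$\|\tilde F(z)-F(z)\|\le\delta\le\kappa r/100. \tag{3.1}$$

Note that $\kappa<1/300$ and $\eta\le2\kappa$.

The first lemma is a midpoint estimate of Mazur–Ulam type; see [9] for such estimates in Banach spaces.

**Lemma 3.2.** *For all $p,h\in\mathbb{R}^n$, $\ \|\Phi(p+h)+\Phi(p-h)-2\Phi(p)\|\le2\eta\|h\|$.*

*Proof.* Let $M=(\Phi(p+h)+\Phi(p-h))/2$ and $b=\|\Phi(p)-M\|$. Since $\Phi$ is onto, there is a point $q$ with $\Phi(q)=\Phi(p)+(a^2/\eta)(\Phi(p)-M)$. Then $\|\Phi(q)-M\|=b/\eta$ and $\|q-p\|\le ab/\eta$. The parallelogram law and (2.2) give

$$\frac{b^2}{\eta^2}+a^2\|h\|^2\le\frac12\sum_\pm\|\Phi(q)-\Phi(p\pm h)\|^2\le\|q-p\|^2+\|h\|^2\le\frac{a^2b^2}{\eta^2}+\|h\|^2 .$$

Hence $b\le\eta\|h\|$. □

The next lemma is in the spirit of Kalton's theorem. It provides one matrix that describes all steps of length $r$ in a ball of radius $9nr$.

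**Lemma 3.3.** *For every $p_0$ there is a matrix $U$ with $\|U\|\le1$ such that*

$$\left\|\frac{\Phi(p+rd)-\Phi(p)}r-Ud\right\|\le\frac15\qquad\text{whenever }\|p-p_0\|\le9nr,\ \|d\|=1.$$

*Proof.* Let $\xi$ be a standard Gaussian vector, $\sigma=25r$, $\Psi(p)=\mathbb{E}\,\Phi(p+\sigma\xi)$ and $U=\Psi'(p_0)$. The map $\Psi$ is $1$-Lipschitz and inherits the inequality of Lemma 3.2. Put

$$X(s)=\frac{\Phi(p+sd)-\Phi(p)}s,\qquad Y(s)=\frac{\Psi(p_0+sd)-\Psi(p_0)}s .$$

The map $q\mapsto\Psi'(q)d=\sigma^{-1}\mathbb{E}[(\xi^Td)\Phi(q+\sigma\xi)]$ is $\sigma^{-1}$-Lipschitz. Therefore $\|Y(r)-Ud\|\le r/(2\sigma)=1/50$.

By Lemma 3.2, $\|X(2s)-X(s)\|\le\eta$ and $\|Y(2s)-Y(s)\|\le\eta$ for all $s>0$.

Let $\ell=\lceil\log_2n\rceil+12$, so that $\ell\kappa\le1/25$. For every $h$ we have $\|\Phi(p+h)-\Psi(p_0+h)\|\le9nr+\sigma\sqrt n\le34nr$. Thus $\|X(2^\ell r)-Y(2^\ell r)\|\le68n/2^\ell\le1/50$. Together these estimates give

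$$\|X(r)-Ud\|\le\ell\eta+\frac1{50}+\ell\eta+\frac1{50}\le\frac15 .\qquad\square$$

**Lemma 3.4.** *In every trial, $\|z_i-z\|\le Kr$ for $i\le K$, $\ \|p(z_K)-p(z)\|\le1.04r$, and*

$$\left\|y-\frac{\Phi(p(z)+rd)-\Phi(p(z))}r\right\|\le0.04 .$$

*In particular, $0.95\le\|y\|\le1.04$.*

*Proof.* Define $z_{K+1}$ by the formula in Step 5, and let $h_i=z_{i+1}-z_i$. Then $h_0=rd$ and

$$\|h_{i+1}\|=a\|v_{i+1}-v_i\|\le a\|h_i\|+2\delta.$$

By (3.1), $\|h_i\|\le r$ for all $i$, and $\|h_K\|\le e^{-4}r+2\delta/\kappa\le0.039r$. Since $z_K+av_K=z+av+rd-h_K$, we get

$$\|p(z_K)-p(z)-rd\|\le0.039r+2\delta.$$

By (2.1), $ry$ is within $2\delta$ of $\Phi(p(z_K))-\Phi(p(z))$. The claims follow from (2.2) and $4\delta\le0.001r$. □

We count failures with the Frobenius norm potential of [4]. A related use of rejected steps to learn a matrix appears in [11].

**Lemma 3.5.** *Each success decreases $\|g\|$ by at least $r/4$. At any time, the number of failures is at most $4n$ plus the number of successes.*

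*Proof.* A success replaces $g$ by $g-ry$. As $\|g\|>4r$,

$$\|g-ry\|^2\le\|g\|^2-r\|g\|+1.1r^2\le\|g\|^2-\tfrac12r\|g\|\le(\|g\|-r/4)^2 .$$

Now consider a block of at most $8n$ trials between resets. Let $p_0$ be the value of $p(z)$ at its start, and take $U$ from Lemma 3.3. By Lemma 3.4, $\|p(z)-p_0\|\le9nr$ throughout the block, so each of its trials has $\|y-Ud\|\le0.24$.

At a failure, $Bd=su$ for some $s\ge0$, and $u^Ty<1/2$. Hence

$$\|y-Bd\|^2\ge\|y\|^2-s+s^2\ge0.95^2-\tfrac14>0.8^2,$$

and so $\|(B-U)d\|\ge0.56$. The updated matrix satisfies $B^+-U=(B-U)(I-dd^T)+(y-Ud)d^T$. Consequently

$$\|B^+-U\|_F^2=\|B-U\|_F^2-\|(B-U)d\|^2+\|y-Ud\|^2\le\|B-U\|_F^2-\tfrac14 .$$

At the start of the block, $\|B-U\|_F^2=\|U\|_F^2\le n$. Each block therefore has at most $4n$ failures, and each complete block has at least $4n$ successes. □

**Lemma 3.6.** *Suppose Step 3 replaces $x$ by $x^+$, and let $x^*\in\Omega^*$ satisfy $\delta\|x-x^*\|\le\kappa\tau^2/5$. Then*

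$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\kappa^2\|v\|^2/4 .$$

*Proof.* Put $f=F(z)$. Since $\|v\|>\tau$, we have $\|g\|\le\kappa\|v\|/4$, $\delta\le\kappa\|v\|/1000$ and $\|f\|\ge0.99\|v\|$. Moreover $x-z=(v+g)/a$ and $1/a-\rho\ge\kappa$. Applying (1.2) to $z$ and $x^*$ gives

$$f^T(x-x^*)\ge f^T(x-z)-\rho\|f\|^2\ge\|f\|\left(\kappa\|f\|-\frac{\delta+\|g\|}a\right)\ge0.7\kappa\|v\|^2 .$$

It follows that $v^T(x-x^*)\ge0.7\kappa\|v\|^2-\delta\|x-x^*\|\ge\kappa\|v\|^2/2$. Now expand $\|x-\kappa v/2-x^*\|^2$ and use that $P_\Omega$ is nonexpansive. □

**Theorem 3.7.** *Suppose Assumption 3.1 holds. Let $x_0\in\Omega$ and $D=\operatorname{dist}(x_0,\Omega^*)$.*

**(a)** *Let $\varepsilon>0$, and let every value of $F$ be computed with an error of norm at most*

$$\delta=\frac{\kappa^2\varepsilon^2}{4800(\varepsilon+LD)}. \tag{3.2}$$

*Then Algorithm 2.2, started at $x_0$, returns $x\in\Omega$ with $\|F(x)\|\le\varepsilon$. It uses at most $36(LD/(\kappa\varepsilon))^2$ projections and at most*

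$$1+K\left(4n+17+4608\,\frac{L^2D^2}{\kappa^2\varepsilon^2}\right)=O\left(n\ln n+\frac{L^2D^2}{\varepsilon^2}\ln^3n\right)$$

*evaluations, all at points where $\|F\|\le3LD/\kappa+\varepsilon$.*

**(b)** *Let the evaluations be exact, let $\varepsilon_0>0$, and let $x_k$ be the output of Algorithm 2.2 started at $x_{k-1}$ with tolerance $\varepsilon_k=2^{-k}\varepsilon_0$. Then $\|F(x_k)\|\le\varepsilon_k$ for $k\ge1$, the sequence $\{\|x_k-x^*\|\}$ is nonincreasing for every $x^*\in\Omega^*$, and $\{x_k\}$ converges to a point of $\Omega^*$.*

*Proof.* (a) Take $L=1$ and $x^*\in\Omega^*$ with $\|x_0-x^*\|=D$. Then (3.2) implies (3.1) and $\delta D\le\kappa\tau^2/5$. By induction, Lemma 3.6 applies at every projection, and $\|x-x^*\|\le D$ throughout.

Let $\ell_j>8r$ be the value of $\kappa\|v\|/2$ at the $j$th projection. Then $\sum_j\ell_j^2\le D^2$. This bounds the number of projections by $D^2/(64r^2)=36D^2/(\kappa\varepsilon)^2$, and it gives $\sum_j\ell_j\le D^2/(8r)$.

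Initially $\|g\|\le D+\delta$. Because $x\in\Omega$, the $j$th projection moves $x$ by at most $\ell_j$, so it increases $\|g\|$ by at most $\ell_j$. Failures leave $g$ unchanged. By Lemma 3.5, the number of trials is at most

$$4n+2\cdot\frac4r\left(D+\delta+\frac{D^2}{8r}\right)\le4n+17+\frac{2D^2}{r^2}.$$

Each trial costs $K$ evaluations and $r=\kappa\varepsilon/48$. The algorithm therefore stops within the stated bounds. When it stops,

$$\|F(x)\|\le\|F(z)\|+\|x-z\|\le\tau+\delta+(\tau+4r)/a\le\varepsilon .$$

It remains to locate the evaluation points. Projections occur only when $\|g\|\le4r$, and $\ell_j\le D$, so $\|g\|\le D+4r$ at all times. By (2.1) and (2.2),

$$a\kappa\|z-x^*\|\le a\|p(z)-p(x^*)\|\le\|az+F(z)-ax^*\|\le a\|x-x^*\|+\|g\|+\delta\le2D+5r .$$

By Lemma 3.4, every evaluation point is within $(2D+5r)/(a\kappa)+Kr\le3D/\kappa+\varepsilon$ of $x^*$. The same number bounds $\|F\|$ there.

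(b) The residual bound follows from (a). With $\delta=0$, Lemma 3.6 applies to every $x^*\in\Omega^*$, so the distances are nonincreasing. Hence $\{x_k\}$ has a cluster point $\bar x\in\Omega$, and $F(\bar x)=0$ by continuity. The nonincreasing sequence $\|x_k-\bar x\|$ has a subsequence tending to $0$, so $x_k\to\bar x$. □

## 4. R-linear convergence rate

Let $\{x_k\}$ and its limit $\bar x$ be as in Theorem 3.7(b). We add the usual local error bound.

**Assumption 4.1.** *There is $\mu>0$ such that $\mu\operatorname{dist}(x,\Omega^*)\le\|F(x)\|$ for all $x\in\Omega$ near $\bar x$.*

This is implied by [14, Assumption 4.1], which has $\|F(x)\|^2$ on the right.

**Theorem 4.2.** *Suppose Assumptions 3.1 and 4.1 hold and the evaluations are exact. Then for all large $k$ we have $\|x_k-\bar x\|\le2^{1-k}\varepsilon_0/\mu$, and $x_{k+1}$ is computed from $x_k$ with $O(n\ln n+(L/\mu)^2\ln^3n)$ evaluations. Thus the convergence is R-linear in the number of evaluations.*

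*Proof.* For large $k$, $\operatorname{dist}(x_k,\Omega^*)\le\varepsilon_k/\mu=2\varepsilon_{k+1}/\mu$, so Theorem 3.7(a) gives the cost. Let $x^*$ be a solution nearest to $x_k$. Theorem 3.7(b) gives $\|\bar x-x^*\|\le\|x_k-x^*\|$, and hence $\|x_k-\bar x\|\le2\varepsilon_k/\mu$. □

## 5. Lower bounds

In this section $\Omega=\mathbb{R}^n$, $x_0=0$ and $L=1$. A method may choose its evaluation points adaptively and do arbitrary computations in between.

The classical stagnation of Krylov methods on orthogonal matrices shows that a term of order $n$ is needed in Theorem 3.7.

**Proposition 5.1.** *For every deterministic method making at most $n-2$ exact evaluations, there is a $1$-Lipschitz, $1$-cohypomonotone $F$ with a zero of norm $1$ such that the output $\hat x$ satisfies $\|F(\hat x)\|\ge1$.*

*Proof.* Fix a unit vector $f$. Answer each query $x$ by $Qx-f$, where $Q$ is a linear isometry from the span of the queries into $f^\perp$, extended as needed. Treat $\hat x$ as one more query. This is possible because the span has dimension at most $n-1$. Finally extend $Q$ to an orthogonal matrix. Then $F(x)=Qx-f$ has the stated properties, and $\|F(\hat x)\|^2=\|\hat x\|^2+1$. □

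We next show that the order of the margin in (1.4) is optimal when values are inexact. We build a near-isometry that shifts an exponentially long cycle of hidden vectors, so that each approximate value reveals only one more of them. Hiding random directions is a standard device in oracle complexity [17]. The slow rotations below are John's logarithmic spirals [12]; Matoušková [16] used such maps to construct near-isometries of the ball that are far from linear.

From here on $n$ is large, all implied constants are absolute, and

$$w=n^{1/20},\qquad k=\lceil2w\rceil,\qquad m=2^k-1,\qquad t=w^{-4},\qquad\beta=2/\ln w .$$

The first lemma uses the classical fact that the edge transpositions of a tree multiply to a full cycle [6]. Shifts produced by a few rounds of local swaps also occur in [20].

**Lemma 5.2.** *Split the edges of the complete binary tree with $k$ levels into three matchings, and let $\pi_1,\pi_2,\pi_3$ be the corresponding involutions. The vertices can be labelled $1,\dots,m$ so that $\pi_3\pi_2\pi_1(i)\equiv i+1\pmod m$ and, for every $j$, at most $2k$ edges join $\{i\le j\}$ to $\{i>j\}$.*

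*Proof.* The product $\pi=\pi_3\pi_2\pi_1$ contains each edge transposition once. Each factor joins two components of the forest formed by the earlier factors, so it merges two cycles. Thus $\pi$ is an $m$-cycle. Label the vertices along it, giving the root the label $1$.

For a vertex $v$ other than the root, the subtree $A_v$ rooted at $v$ is attached to the rest by one edge. So at most one $i\in A_v$ has $\pi(i)\notin A_v$. As $1\notin A_v$, the set $A_v$ is an interval. The subtree of the root is an interval too.

If an edge from $v$ to a child crosses the cut at $j$, then $j\in A_v$. At most $k$ vertices $v$ have this property, and each has at most two children. □

Choose a smooth $\theta:[0,\infty)\to[0,\pi/2]$ with $\theta=0$ on $[0,t]$, $\theta=\pi/2$ on $[w^{-3},\infty)$, and $|s\theta'(s)|\le\beta$. For $l=1,2,3$, let $G_l:\mathbb{R}^m\to\mathbb{R}^m$ rotate each pair $\zeta=(c_i,c_j)$, $i<j$, of the $l$th matching through the angle $\theta(\|\zeta\|)$, and fix the unmatched coordinates. Put

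$$G=G_3\circ G_2\circ G_1,\qquad\Delta(c)=G(c)-c.$$

Replacing all angles by $\pi/2$ gives a signed cyclic shift $S$, with $(Sc)_{i+1}=\pm c_i$. Each $G_l$ differs from the corresponding factor of $S$ by at most $2w^{-3}$ in each coordinate. Therefore

$$\|G(c)-Sc\|_\infty\le6w^{-3}. \tag{5.1}$$

We also use the following *locality*. The number $\Delta_i(c)$ depends only on the at most $22$ coordinates within tree distance $3$ of $i$. It vanishes if they all have modulus less than $t/2$.

Let $e_1,\dots,e_m$ be independent and uniform in $\{\pm n^{-1/2}\}^n$. For fixed $p\ne0$, Hoeffding's inequality gives

$$\mathbb{P}(|e_i^Tp|\ge s\|p\|)\le2\exp(-ns^2/2). \tag{5.2}$$

Let $\mathcal A$ be the event that $|e_i^Te_j|\le w^{-9}$ for all $i\ne j$. Its probability is at least $1-m^2\exp(-w^2/2)=1-o(1)$. Define

$$\lambda(p)=\sqrt{1+\|p\|^2},\qquad c_i(p)=\frac{e_i^Tp}{\lambda(p)},\qquad T(p)=p+\lambda(p)\sum_{i=1}^m\Delta_i(c(p))\,e_i .$$

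**Lemma 5.3.** *Let $\gamma=9\beta$. On $\mathcal A$, for all $p,p'$,*

$$(1-\gamma)\|p-p'\|\le\|T(p)-T(p')\|\le(1+\gamma)\|p-p'\|.$$

*Proof.* Fix $p$ and write $c=c(p)$. For an index set $\Lambda$, let $E_\Lambda$ be the matrix with columns $e_i$, $i\in\Lambda$. Then $\|E_\Lambda^TE_\Lambda-I\|\le|\Lambda|w^{-9}$. In particular $\|c_\Lambda\|^2\le2$ whenever $|\Lambda|\le w^9$. It follows that at most $8w^8$ indices satisfy $|c_i|\ge t/2$.

Let $\Lambda$ consist of the vertices within distance $3$ of these indices, and put $E=E_\Lambda$. Then $|\Lambda|\le176w^8$. By polar decomposition, $\|E-W\|=O(1/w)$ for a matrix $W$ with orthonormal columns.

Near $c$, only pairs contained in $\Lambda$ are rotated. There $G$ is the direct sum of the identity and a map of the coordinates in $\Lambda$. Let $H$ be the Jacobian of the latter map at $c_\Lambda$. The Jacobian of each $G_l$ is within $\beta$ of the rotation obtained by freezing its angles. The product $Q$ of the three frozen rotations thus satisfies

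$$G(c)_\Lambda=Qc_\Lambda,\qquad\|H-Q\|\le(1+\beta)^3-1\le4\beta.$$

Differentiation gives

$$T'(p)=I+E(H-I)E^T+E(Q-H)c_\Lambda\nabla\lambda(p)^T .$$

Here $\|c_\Lambda\|\le\|E\|$ and $\|\nabla\lambda\|\le1$. So $T'(p)$ is within $8\beta+O(1/w)\le\gamma$ of the orthogonal matrix $I+W(Q-I)W^T$.

By Hadamard's theorem, a $C^1$ self-map of $\mathbb{R}^n$ whose Jacobians have uniformly bounded inverses is a diffeomorphism. The mean value inequality for $T$ and $T^{-1}$ completes the proof. □

Call $p$ *$j$-blind* if $|c_i(p)|<t/2$ for all $i>j$. For $0\le j<m$, put $c^j=(c_1,\dots,c_j,0,\dots,0)$ and

$$T_j(p)=p+\lambda(p)\sum_{i\le j+1}\Delta_i(c^j(p))\,e_i .$$

This map depends only on $e_1,\dots,e_{j+1}$.

**Lemma 5.4.** *If $p$ is $j$-blind, then $\|T(p)-T_j(p)\|\le\omega\lambda(p)$, where $\omega=572kw^{-3}=O(w^{-2})$.*

*Proof.* Let $Z$ be the set of vertices whose ball of radius $3$ meets both $\{i\le j\}$ and $\{i>j\}$. Such a ball contains a crossing edge, so $|Z|\le44k$ by Lemma 5.2. For $i\notin Z$, locality shows that $e_i$ has the same coefficient in the two sums.

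For $i\in Z$ with $i\le j+1$, (5.1) gives

$$|\Delta_i(c)-\Delta_i(c^j)|\le12w^{-3}+2\|c-c^j\|_\infty\le13w^{-3}.$$

For $i\in Z$ with $i>j+1$, it gives $|\Delta_i(c)|\le6w^{-3}+|c_{i-1}|+|c_i|\le7w^{-3}$. Summing over $Z$ proves the claim. □

Now redefine $a=1-4\gamma$ and $\eta=1-a^2$, and set

$$\Phi=\frac{T-e_1}{1+\gamma},\qquad\Phi_j=\frac{T_j-e_1}{1+\gamma}.$$

On $\mathcal A$, the map $\Phi$ satisfies (2.2), even with lower constant $1-2\gamma$. Lemma 2.1 gives a $1$-Lipschitz map $F$ that is cohypomonotone with $\rho=1+8\gamma^2/a=1+O(1/\ln^2n)$.

**Lemma 5.5.** *Let $J=\lceil\ln^2n\rceil$. There is $R\ge1$, depending only on $n$, such that on $\mathcal A$ the map $F$ has a zero of norm at most $3R/2$, and*

$$\|F(z)\|\ge\tfrac16\sqrt{R^2+\|z\|^2}\qquad\text{for every }(m-J)\text{-blind }z. \tag{5.3}$$

*Proof.* The map $p\mapsto\Phi(p)-ap$ multiplies distances by at least $2\gamma$. As in Lemma 2.1 it is onto, so it has a zero $x^*$, and $F(x^*)=0$. For $p=z+aF(z)$ we have

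$$2\gamma\|p-x^*\|\le\|\Phi(p)-ap\|=\eta\|F(z)\|\le8\gamma\|F(z)\|.$$

Hence

$$\|z-x^*\|\le5\|F(z)\|,\qquad\forall z. \tag{5.4}$$

To locate $x^*$, let $\alpha=a(1+\gamma)\le1-3\gamma$, so that $\alpha^J\le1/n$. Define $b\in\mathbb{R}^m$, supported on the last $J$ indices, by

$$(Sb)_1=1,\qquad (Sb)_{i+1}=\alpha b_{i+1}\quad(m-J<i<m).$$

Then $|b_{m-i}|=\alpha^i$ for $0\le i<J$. Put $R=\|b\|\in[1,\sqrt J]$ and $y=\sum_ib_ie_i$.

On $\mathcal A$ we have $\|y\|=R+o(1)$ and $e_i^Ty=b_i+O(Jw^{-9})$ for all $i$. By locality, $\Delta(c(y))$ has at most $22J$ nonzero entries. By (5.1), each entry of $\lambda(y)\Delta(c(y))$ is within $O(\sqrt Jw^{-3})$ of the corresponding entry of $Sb-b$, a vector with at most $J+1$ nonzero entries. Therefore

$$T(y)=\sum_i(Sb)_ie_i+O(J^{3/2}w^{-3})=e_1+\alpha y+O(J^{3/2}w^{-3}).$$

It follows that $\|y-x^*\|\le\|\Phi(y)-ay\|/(2\gamma)=o(1)$, and so $\|x^*\|\le3R/2$.

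If $z$ is $(m-J)$-blind, then $|z^Ty|\le Jt\lambda(z)\le Jt(R^2+\|z\|^2)$. Thus $\|z-x^*\|^2=(1+o(1))(R^2+\|z\|^2)$, uniformly in $z$. With (5.4) this gives (5.3). □

**Theorem 5.6.** *There are absolute constants $C$ and $n_0$ with the following property. Let $n\ge n_0$, and consider a randomized method that makes at most $2^{n^{1/20}}$ evaluations and outputs a point $\hat x$. Then there are a $1$-Lipschitz, $(1+C/\ln^2n)$-cohypomonotone map $F:\mathbb{R}^n\to\mathbb{R}^n$ with a zero in the unit ball, and a rule for answering queries with*

$$\|\tilde F(z)-F(z)\|\le n^{-1/20}\|F(z)\|, \tag{5.5}$$

*such that $\|F(\hat x)\|>1/10$ with probability at least $9/10$. Each answer depends only on the query point and its position in the sequence of queries.*

*Proof.* The rescaling $F(x)\mapsto F(sx)/s$ with $s=3R/2$ preserves $L$, $\rho$ and relative errors, and $R$ depends only on $n$. It therefore suffices to force $\|F(\hat x)\|\ge R/6$ for a map with a zero of norm at most $3R/2$. We may assume that exactly $N=\lfloor2^w\rfloor$ queries are made. Note that $Nn\le m-J$.

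*A simulated run.* For any realization of the $e_i$, answer the query $z$ with number $s\in\{0,\dots,N-1\}$ by $(p_n-z)/a$, where

$$p_0=0,\qquad p_{i+1}=\eta z+a\Phi_{sn+i}(p_i),\qquad i=0,\dots,n-1 .$$

Fix the random seed of the method. By induction, this query depends only on $e_1,\dots,e_{sn}$, and its point $p_i$ depends only on $e_1,\dots,e_{sn+i}$. Likewise $\hat x$ depends only on $e_1,\dots,e_{Nn}$.

Let $\mathcal B$ be the event that every such $p_i$, $i<n$, is $(sn+i)$-blind, and that all queries and $\hat x$ are $(m-J)$-blind. This event involves at most $3m^2$ inner products, each of a point with a vector $e_j$ independent of it. By (5.2), $\mathcal B$ fails with probability at most $6m^2\exp(-w^{12}/8)=o(1)$.

*Accuracy of the answers.* Suppose $\mathcal A$ and $\mathcal B$ hold. For a query $z$, the point $p=z+aF(z)$ satisfies $p=\eta z+a\Phi(p)$. By Lemma 5.4, and because $\lambda$ is $1$-Lipschitz and $\omega\le2\gamma$,

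$$\|p_{i+1}-p\|\le a\|p_i-p\|+\omega\lambda(p_i)\le(1-2\gamma)\|p_i-p\|+\omega\lambda(p).$$

Hence

$$\|p_n-p\|\le\left((1-2\gamma)^n+\frac{\omega}{2\gamma}\right)\lambda(p)=O(w^{-2}\ln n)\,\lambda(p).$$

By (5.3), $\lambda(p)\le\lambda(z)+\|F(z)\|\le7\|F(z)\|$. The error of the answer is $\|p_n-p\|/a$, so (5.5) holds for large $n$. Also $\|F(\hat x)\|\ge R/6$ by (5.3).

*Fixing the instance.* Since $\mathbb{P}(\mathcal A\cap\mathcal B)\ge9/10$, some realization of the $e_i$ in $\mathcal A$ makes $\mathcal B$ hold with probability at least $9/10$ over the seed. Fix this realization. Give the simulated answer whenever it satisfies (5.5), and the exact value otherwise. This rule always obeys (5.5), and on $\mathcal B$ it reproduces the simulated run. □

**Corollary 5.7.** *Consider the task of finding $x$ with $\|F(x)\|\le1/10$, where $F:\mathbb{R}^n\to\mathbb{R}^n$ is $1$-Lipschitz and $\rho$-cohypomonotone, has a zero in the unit ball, and is evaluated with adversarial errors obeying (5.5). There are absolute constants $0<c<C$ such that, for large $n$:*

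**(a)** *if $\rho\le1+c/\ln^2n$, a deterministic method succeeds with $O(n\ln n)$ evaluations;*

**(b)** *if $\rho\ge1+C/\ln^2n$, every method that succeeds with probability at least $1/2$ on all instances needs more than $2^{n^{1/20}}$ evaluations in the worst case.*

*Proof.* Part (b) is Theorem 5.6. For (a), choose $c$ so that (1.4) holds, and run Algorithm 2.2 from $0$ with $\varepsilon=1/10$. The tolerance (3.2) is at least $\kappa^2/528000$.

Suppose all earlier errors are within this tolerance. The next query is determined by the earlier answers, so Theorem 3.7(a) shows that $\|F\|\le3/\kappa+1$ there. Its error is then at most $n^{-1/20}(3/\kappa+1)$, which is within the tolerance for large $n$. By induction, Theorem 3.7(a) applies to the whole run. □

## 6. Conclusion

Global convergence of a derivative-free projection method for solvable, convex constrained Lipschitz equations extends from monotone maps to $\rho$-cohypomonotone maps with $\rho L\le1+c/\ln^2n$. The number of evaluations is nearly linear in the dimension, and the rate is R-linear under a local error bound. With adversarial relative errors $n^{-1/20}$, polynomial solvability ends when $\rho L-1$ is of order $1/\ln^2n$.

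Theorem 5.6 relies on those errors, and we do not prove that the transition has the same location for exact evaluations. The constants have not been optimized, and we make no claim about numerical performance.

## References

[1] A. Alacaoglu, D. Kim and S.J. Wright, Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity, *ICML* (2024), arXiv:2402.05071.

[2] H.H. Bauschke, W.M. Moursi and X. Wang, Generalized monotone operators and their averaged resolvents, *Math. Program.*, 189 (2021), 55–74.

[3] C.G. Broyden, A class of methods for solving nonlinear simultaneous equations, *Math. Comp.*, 19 (1965), 577–593.

[4] C.G. Broyden, J.E. Dennis and J.J. Moré, On the local and superlinear convergence of quasi-Newton methods, *J. Inst. Math. Appl.*, 12 (1973), 223–245.

[5] P.L. Combettes and T. Pennanen, Proximal methods for cohypomonotone operators, *SIAM J. Control Optim.*, 43 (2004), 731–742.

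[6] J. Dénes, The representation of a permutation as the product of a minimal number of transpositions, and its connection with the theory of graphs, *Publ. Math. Inst. Hungar. Acad. Sci.*, 4 (1959), 63–71.

[7] J. Diakonikolas, C. Daskalakis and M.I. Jordan, Efficient methods for structured nonconvex-nonconcave min-max optimization, *AISTATS* (2021).

[8] M.L.N. Gonçalves and T.C. Menezes, A framework for convex-constrained monotone nonlinear equations and its special cases, Optimization Online preprint (2021).

[9] R. Górak, Perturbations of isometries between Banach spaces, arXiv:1105.0854 (2011).

[10] K. Hamiss, M. Alshahrani and M.N. Syed, Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity, arXiv:2605.15570 (2026).

[11] R. Jiang, Q. Jin and A. Mokhtari, Online learning guided curvature approximation: a quasi-Newton method with global non-asymptotic superlinear convergence, *COLT* (2023).

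[12] F. John, Rotation and strain, *Comm. Pure Appl. Math.*, 14 (1961), 391–413.

[13] N.J. Kalton, A remark on quasi-isometries, *Proc. Amer. Math. Soc.*, 131 (2003), 1225–1231.

[14] M. Koorapetse and P. Kaelo, A derivative-free conjugate gradient projection method based on the memoryless BFGS update, *Malaya J. Mat.*, 8(2) (2020), 502–509.

[15] S. Lee and D. Kim, Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems, *NeurIPS* (2021).

[16] E. Matoušková, Almost isometries of balls, *J. Funct. Anal.*, 190 (2002), 507–525.

[17] A.S. Nemirovski and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley (1983).

[18] T. Pethick, P. Latafat, P. Patrinos, O. Fercoq and V. Cevher, Escaping limit cycles: global convergence for constrained nonconvex-nonconcave minimax problems, *ICLR* (2022).

[19] T. Pethick, I. Mavrothalassitis and V. Cevher, Efficient interpolation between extragradient and proximal methods for weak MVIs, *ICLR* (2025).

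[20] M.S. Rudner, N.H. Lindner, E. Berg and M. Levin, Anomalous edge states and the bulk-edge correspondence for periodically driven two-dimensional systems, *Phys. Rev. X*, 3 (2013), 031005.

[21] M.V. Solodov and B.F. Svaiter, A globally convergent inexact Newton method for systems of monotone equations, in M. Fukushima and L. Qi (eds), *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Kluwer (1998), 355–369.

[22] M.V. Solodov and B.F. Svaiter, A hybrid projection-proximal point algorithm, *J. Convex Anal.*, 6 (1999), 59–70.

[23] Exploring theoretical limits and discovering algorithms by optimizing mathematical proofs, arXiv:2612.33860 (2026), Supplementary Text S1.
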